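# Short Proofs for the Data Dependency of Mixup Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup fits a classifier to convex combinations of labeled examples. Chidambaram, Wang, Hu, Wu and Ge stated five theorems on how the result depends on the data, and we give a short, self-contained treatment of each. Their margin theorem comes down to showing that one open set is empty. Their theorem on recovering data from midpoints follows from counting zeros among pairwise sums, and their theorem on linear models from one application of Jensen's inequality. We obtain their three theorems on empirical risk minimization in full, with weaker hypotheses or explicit bounds. The two theorems on generalization are false as printed. For these we give counterexamples and prove corrected statements.

## 1 Introduction

In Mixup training (Zhang et al., 2018), each example shown to the model is a random convex combination of two data points, labeled by the same combination of their labels. Chidambaram et al. (2022), cited below as [C22], asked when such training still fits the original data and how it places the decision boundary.

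Their proofs use separate integrals for each pair of classes, Hessian computations, and a rank argument based on Turán's theorem. We show that none of this is needed. For the most part, it suffices to treat the mixed point and its label as random variables and take a conditional expectation.

**Main Contributions and Related Work.** No result of [C22] is labeled as the main theorem. The margin theorem (their Theorem 3.2) is the natural candidate, since their closed form leads to it and their sufficient condition is deduced from it. The recovery theorem (their Theorem 2.11) has the longest proof. We therefore treat all five theorems, without using any lemma of [C22].

| Theorem of [C22] | Tools used there | Tool used here | Outcome |
|---|---|---|---|
| 2.7, failure case | Subgaussianity of Beta laws | Markov's inequality | Proved in full (Theorem 2.5) |
| 2.10, fitting the data | Margin theorem | Compactness | Proved, also for infinite compact classes (Theorem 2.8) |
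| 2.11, recovery | Rank lemma, two claims, Turán's theorem | Counting zeros | Proved in full, with $m\ge6$ improved to $m\ge5$ (Theorem 2.9) |
| 3.2, margin | Closed form, Lebesgue differentiation, ratio estimates | Open null sets are empty | Corrected, with one hypothesis removed (Theorem 3.2) |
| 3.5, linear models | Hessian lemma, two-point case, linear independence | Jensen's inequality | Corrected (Theorem 3.4) |

The last two cannot be proved as printed. The continuity clause of the margin theorem is false. Its classification clause requires a certain limit to exist, which is automatic for Beta mixing but not for every density. The linear theorem is true for balanced classes, and for the cross-class loss analyzed in the appendix of [C22]. For the full loss it fails on every unbalanced, linearly independent dataset satisfying its hypothesis.

Several ingredients are known. That conditional means minimize cross-entropy is classical, and Chidambaram and Ge (2024) give an almost-everywhere formula of this kind for a variant of Mixup. Our Jensen step is the Rao–Blackwell argument. Oh and Yun (2023) similarly reduce variance at a fixed mean, for the expected Mixup loss on Gaussian classes.

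Recovery from pairwise sums is a problem of Moser. Selfridge and Straus (1958) showed with power sums that it is always possible when the number of points is not a power of two, and Gordon et al. (1962) studied it in torsion-free groups. According to the survey of Fomin (2017), Boman et al. (1991) already showed that recovery is almost always unique. We know that work only through the survey and have not compared its proof with ours. Our argument treats powers of two like all other sizes and uses no polynomials.

## 2 Mixup and the Original Risk

We first rewrite the optimal classifier as a conditional mean. We then use this to decide when the training points are classified correctly, and finally turn to recovery from midpoints.

### 2.1 Setup

The classes are disjoint compact sets $X_1,\dots,X_k\subset\mathbb R^n$, and the probability measure $\mathbb P_X$ has support $X=\bigcup_iX_i$. A *finite dataset* is a finite $X$ with the uniform measure. For $s\in X_i$, let $e(s)=e_i$ be its one-hot label. A *classifier* is a map $g$ from $\mathbb R^n$ to the probability simplex in $\mathbb R^k$, and it predicts the class with the largest coordinate. Balls $B_\epsilon(x)$ are open.

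**Mixup.** Draw $S,T\sim\mathbb P_X$ and $\Lambda$ independently, where $\Lambda$ has a density $f$ and support $[0,1]$. Put

$$Z=\Lambda S+(1-\Lambda)T,\qquad Y=\Lambda e(S)+(1-\Lambda)e(T).$$

With the convention $0\log0=0$, the Mixup loss is

$$J_{mix}(g)=-\mathbb E\sum_iY^i\log g^i(Z).$$

Let $X_{mix}$ be the support of the law of $Z$. Both $Z$ and $Y$ are continuous functions on the compact space $\Omega=X\times X\times[0,1]$, and every nonempty open subset of $\Omega$ has positive probability.

**Relation to Prior Work.** Splitting the expectation by the classes of $S$ and $T$ gives the $k^2$ integrals that define the loss in [C22]. We leave it unsplit.

### 2.2 The Optimal Classifier as a Conditional Mean

For $x\in X_{mix}$, let $h_\epsilon(x)$ be the constant prediction that minimizes the loss restricted to the event $Z\in B_\epsilon(x)$.

**Lemma 2.1.** This minimizer is unique, and

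$$h_\epsilon(x)=\mathbb E[\,Y\mid Z\in B_\epsilon(x)\,].\tag{1}$$

**Proof Sketch.** The loss is linear in $Y$, so Gibbs' inequality applies to its mean.

Expanding (1) by classes gives the closed form in Lemma 2.3 of [C22]. Their function class can now be described as follows.

**Definition 2.2.** A point $x\in X_{mix}$ is *regular* if $h_0(x)=\lim_{\epsilon\to0}h_\epsilon(x)$ exists. The class $\mathcal C^*$ consists of the classifiers that equal $h_0$ at all regular points. A classifier is *Mixup-optimal* if it minimizes $J_{mix}$ over $\mathcal C^*$.

**Proposition 2.3.** Almost surely $Z$ is regular, and every $h\in\mathcal C^*$ minimizes $J_{mix}$ among all measurable classifiers.

**Proof Sketch.** Each such $h$ is a version of $\mathbb E[Y\mid Z]$.

We need this proposition only to certify that the classifiers in our counterexamples are optimal. The next one shows that regularity is automatic in the usual setting.

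**Proposition 2.4.** On a finite dataset, each $x\in X$ is regular with $h_0(x)=e(x)$. If $f$ is continuous and positive on $(0,1)$, as every Beta density is, then all points of $X_{mix}$ are regular.

**Proof Sketch.** Data points are atoms of $Z$. At any other point, each segment through it contributes mass asymptotically proportional to $\epsilon$.

### 2.3 A Dataset on Which Mixup Fails

The example of [C22] places a point of one class halfway between two points of the other.

**Theorem 2.5.** Consider the finite dataset $X_1=\{0,2\}$, $X_2=\{1\}$, with $\Lambda\sim\mathrm{Beta}(\alpha,\alpha)$. For every $\epsilon>0$, the classifier $h_\epsilon$ misclassifies the point $1$ whenever $2\alpha+1>(4+2/\epsilon)^2$.

**Proof Sketch.** When $\Lambda$ is near $\frac12$, the pairs $(0,2)$ and $(2,0)$ outvote $(1,1)$, while pairs with different labels are nearly neutral.

### 2.4 When the Original Risk Is Minimized

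Collinearity gave one point two different mixed labels. Where this does not happen, the classifier is determined at once.

**Lemma 2.6.** Let $x\in X_{mix}$, and suppose that $Y$ takes a single value $y$ on $\{Z=x\}\subset\Omega$. Then $x$ is regular, $h_0(x)=y$, and $h_0$ is continuous at $x$ as a function on the regular points.

**Proof Sketch.** By compactness, all mixtures close to $x$ have labels close to $y$.

**Assumption 2.7.** For each $i$, no point of $X_i$ equals $\lambda u+(1-\lambda)v$ with $u\in X$, $v\in X\setminus X_i$ and $0<\lambda<1$.

This is Assumption 2.9 of [C22]. The value $\lambda=1$ must be excluded there too, since otherwise $u=x$ always violates it.

**Theorem 2.8.** Under Assumption 2.7, every point of $X$ is regular, and every $h\in\mathcal C^*$ satisfies $h^i=1$ on $X_i$. The restriction of $h$ to the regular points is continuous at each point of $X$. In particular, $h$ is continuous on $X$.

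**Proof Sketch.** Lemma 2.6 applies at each data point.

Continuity has to be understood in this relative sense, because $\mathcal C^*$ places no constraint on $h$ outside $X_{mix}$.

### 2.5 Recovering the Data from Midpoints

For large $\alpha$, the model sees little besides midpoints. These still determine the data.

**Theorem 2.9.** Let $m\ge5$, and draw $x_1,\dots,x_m$ independently from a distribution with a density on $\mathbb R^n$. With probability one, every list $x'_1,\dots,x'_m\in\mathbb R^n$ with the same unordered collection of $\binom m2$ midpoints is a permutation of $x_1,\dots,x_m$.

**Proof Sketch.** Use the $x_a$ as a basis over $\mathbb Q$. In each coordinate, the pairwise sums of the $x'_i$ are $0$ or $1$. There are so many zeros that the coordinates themselves must be $0$ or $1$.

The statement fails for $m=4$, where the points $x'_i=\frac12\sum_ax_a-x_i$ have the same midpoints.

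## 3 Generalization of Mixup Classifiers

We now consider predictions away from the training points, first for $\mathcal C^*$ and then for linear models.

### 3.1 The Margin

The following hypothesis says that mixtures near $x$ come mostly from class $i$.

**Assumption 3.1.** For a class $i$ and a point $x\in X_{mix}$, there are $B=B_\epsilon(x)$ and $0<\delta<\frac12$ such that both of these events have probability zero:

$$\{Z\in B,\ S\in X_i,\ T\notin X_i,\ \Lambda\le1-\delta\},\qquad\{Z\in B,\ S\notin X_i,\ T\notin X_i\}.$$

Assumption 3.1 of [C22] consists of these conditions and one more, which compares the probabilities of the two orders of mixing. We do not need that condition.

**Theorem 3.2.** Under Assumption 3.1, every $z\in B\cap X_{mix}$ satisfies $h_r^i(z)\ge1-\delta$ for all sufficiently small $r>0$. Hence every $h\in\mathcal C^*$ predicts class $i$, with $h^i\ge1-\delta$, at every regular point of $B$. On a finite dataset with $f$ continuous and positive on $(0,1)$, this covers $x$ and all of $B\cap X_{mix}$.

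**Proof Sketch.** The set $\{Z\in B,\ Y^i<1-\delta\}$ is open, and the assumption forces it to be empty.

Theorem 3.2 of [C22] also asserts continuity at $x$, and it imposes no regularity condition. Neither feature can be kept. Lemma 2.6 does give relative continuity when $x$ lies on only one segment.

**Proposition 3.3.** Consider the finite dataset $X_1=\{(-1,0),(0,-1)\}$, $X_2=\{(2,0),(0,3)\}$, with $f$ symmetric about $\frac12$. The origin satisfies all of Assumption 3.1 of [C22] for class $1$. However:

(a) No Mixup-optimal classifier is continuous at the origin, even when restricted to $X_{mix}$.

(b) For a suitable $f$, some Mixup-optimal classifier assigns the origin to class $2$.

**Proof Sketch.** Two segments cross at the origin with different labels. An oscillating density keeps their relative weights from converging.

### 3.2 When Mixup Finds the Maximum Margin Direction

Let $X=X_1\cup X_{-1}$ be a finite dataset with two nonempty classes and labels $y_x=\pm1$. With $\ell(u)=\log(1+e^{-u})$, the Mixup loss of a linear model is

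$$J_{mix}(\theta)=\mathbb E\big[\Lambda\,\ell(y_S\theta^\top Z)+(1-\Lambda)\,\ell(y_T\theta^\top Z)\big].$$

Let $J_\times$ be the same expectation conditioned on $y_S\ne y_T$. For symmetric $f$, this is the loss minimized in the proof of Theorem 3.5 of [C22].

The *maximum margin solution* maximizes $\min_x y_x\theta^\top x$ over unit vectors $\theta$. As in [C22], we assume that it *interpolates*: some positive multiple $w$ of it satisfies $y_xw^\top x=1$ for all $x\in X$.

**Theorem 3.4.** Under this assumption, both losses attain their minima on $\operatorname{span}X$, and:

(a) Every minimizer of $J_\times$ in $\operatorname{span}X$ is a positive multiple of $w$.

(b) If $|X_1|=|X_{-1}|$, the same holds for $J_{mix}$.

(c) If $|X_1|\ne|X_{-1}|$ and $X$ is linearly independent, no multiple of $w$ minimizes $J_{mix}$.

**Proof Sketch.** In (a) and (b), replacing unequal margins by their average lowers the loss. In (c), the same-class terms favor a larger margin for the larger class.

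Parts (a) and (b) need neither linear independence nor symmetry of $f$. The Gaussian data of [C22] are almost surely linearly independent, so their Theorem 3.5 holds exactly when the classes are balanced. The gap in their proof is the step that discards the same-class terms. A small counterexample is $X_1=\{e_1,e_2\}$, $X_{-1}=\{e_3\}$, with $w=e_1+e_2-e_3$.

## 4 Conclusion

Once the Mixup-optimal classifier is written as an average of mixed labels, its behavior near a point follows from which labels occur there. Averaging also settles the linear case, and midpoint recovery needs only a count. These arguments identify the conditions that the generalization results of [C22] require: regularity for classification, agreement of labels as a sufficient condition for continuity, and class balance for linear models.

## Reproducibility Statement

There are no experiments. Appendices A and B contain complete proofs of all results.

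## A Full Proofs for Section 2

### A.1 Proofs of Results 2.1–2.8

**Proof of Lemma 2.1.** Let $p$ be the right side of (1). The restricted loss of a constant prediction $q$ is a positive multiple of $-\sum_ip^i\log q^i$. Since $\log u\le u-1$,

$$\sum_{p^i>0}p^i\log\frac{q^i}{p^i}\le\sum_{p^i>0}(q^i-p^i)\le0,$$

with equality throughout only if $q=p$. ∎

**Proof of Proposition 2.3.** We use the Lebesgue–Besicovitch theorem (Evans and Gariepy, 1992, Section 1.7): if $\mu$ is a finite Borel measure on $\mathbb R^n$ and $\eta$ is $\mu$-integrable, then the $\mu$-average of $\eta$ over $B_\epsilon(x)$ tends to $\eta(x)$ as $\epsilon\to0$, for $\mu$-almost every $x$.

Take $\mu$ to be the law of $Z$ and $\eta(Z)=\mathbb E[Y\mid Z]$. By (1), these averages are $h_\epsilon(x)$. So $\mu$-almost every point is regular, and each $h\in\mathcal C^*$ equals $\eta$ almost everywhere. Finally, $J_{mix}(g)=-\mathbb E\sum_i\eta^i(Z)\log g^i(Z)$, which is minimized by $g=\eta$ by the inequality in the previous proof. ∎

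**Proof of Proposition 2.4.** If $x\in X$, then up to a null set the events $\{Z\in B_\epsilon(x)\}$ decrease to $\{S=T=x\}$. This event has positive probability and $Y=e(x)$ on it, so $h_\epsilon(x)\to e(x)$.

Now let $x\in X_{mix}\setminus X$. For small $\epsilon$, only pairs $(s,t)$ whose segment contains $x$ contribute to (1), and there is at least one. For each, write $x=\lambda_{st}s+(1-\lambda_{st})t$ with $0<\lambda_{st}<1$. The pair contributes when $|\Lambda-\lambda_{st}|<\epsilon/\|s-t\|$, so its mass is

$$\frac{2\epsilon f(\lambda_{st})}{|X|^2\,\|s-t\|}+o(\epsilon).$$

Its mean label tends to $\lambda_{st}e(s)+(1-\lambda_{st})e(t)$. Since $f(\lambda_{st})>0$, the normalized masses converge too, and hence so does (1). ∎

**Proof of Theorem 2.5.** The variance of $\Lambda$ is $1/(8\alpha+4)$, so $\rho:=\mathbb E|2\Lambda-1|\le(2\alpha+1)^{-1/2}$. By (1), it suffices to show that

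$$D=\mathbb E\big[(Y^1-Y^2)\mathbf 1\{|Z-1|<\epsilon\}\big]>0.$$

Condition on the nine equally likely pairs $(S,T)$.

- The pair $(1,1)$ contributes $-1$, while $(0,0)$ and $(2,2)$ contribute at least $0$.
- Each of $(0,2)$ and $(2,0)$ contributes $\mathbb P(|2\Lambda-1|<\epsilon)\ge1-\rho/\epsilon$.
- Each of the other four contributes at least $-\rho$, since $|Y^1-Y^2|=|2\Lambda-1|$ there.

Thus $9D\ge1-(4+2/\epsilon)\rho>0$. ∎

**Proof of Lemma 2.6.** Fix $\gamma>0$. The set $K=\{\|Y-y\|\ge\gamma\}\subset\Omega$ is compact and $x\notin Z(K)$, so some ball $B$ around $x$ misses $Z(K)$. By (1), $\|h_r(z)-y\|\le\gamma$ whenever $z\in X_{mix}$ and $B_r(z)\subset B$. Taking $z=x$ shows that $h_r(x)\to y$, since $\gamma$ was arbitrary. Letting $r\to0$ at a regular $z\in B$ gives $\|h_0(z)-y\|\le\gamma$, which proves continuity. ∎

**Proof of Theorem 2.8.** Let $x\in X_i$. Then $x\in X_{mix}$, because each set $\{Z\in B_\epsilon(x)\}$ is open and nonempty. Suppose $x=\lambda s+(1-\lambda)t$ with $s,t\in X$. If $\lambda\in\{0,1\}$, the mixed label is $e(x)=e_i$. Otherwise Assumption 2.7, applied in both orders, gives $s,t\in X_i$, and the label is again $e_i$. Apply Lemma 2.6 with $y=e_i$. ∎

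### A.2 Proof of Theorem 2.9

Almost surely $x_1,\dots,x_m$ are linearly independent over $\mathbb Q$, because each of the countably many nontrivial rational relations has probability zero. Their pairwise sums are then distinct. Suppose that $x'_1,\dots,x'_m$ have the same pairwise sums. Each $x'_i$ is a rational combination of the $x_a$, since for distinct $i,j,l$,

$$2x'_i=(x'_i+x'_j)+(x'_i+x'_l)-(x'_j+x'_l).$$

Fix $a$, and let $t_i$ be the coefficient of $x_a$ in $x'_i$. The sums $t_i+t_j$ with $i<j$ consist of $m-1$ ones and $\binom{m-1}2$ zeros. So at most one $t_i$ is negative, and it occurs in only $m-1<\binom{m-1}2$ pairs. Some zero sum therefore has two nonnegative terms, which gives an index $j$ with $t_j=0$. For every other $i$ we get $t_i=t_i+t_j\in\{0,1\}$.

As $a$ was arbitrary, each $x'_i$ is the sum of some number $n_i$ of the points $x_a$. Adding the coefficients of $x'_i+x'_j$ gives $n_i+n_j=2$ for all $i\ne j$, so every $n_i$ is $1$. The $x'_i$ are distinct, because $2x_a$ is not among the pairwise sums. Hence they are a permutation of the $x_a$. ∎

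## B Full Proofs for Section 3

### B.1 Proof of Theorem 3.2

The set $U=\{Z\in B,\ Y^i<1-\delta\}$ is open in $\Omega$ and invariant under the swap $(s,t,\lambda)\mapsto(t,s,1-\lambda)$. At any point of $U$, at least one of $s,t$ lies outside $X_i$. So if $U$ were nonempty, the open set $U\cap\{T\notin X_i\}$ would be nonempty and would have positive probability. But this set lies in the union of the two null events of Assumption 3.1.

Hence $Y^i\ge1-\delta$ whenever $Z\in B$. By (1), $h_r^i(z)\ge1-\delta>\frac12$ whenever $z\in X_{mix}$ and $B_r(z)\subset B$. At regular points the bound passes to the limit. The last sentence of the theorem follows from Proposition 2.4. ∎

### B.2 Proof of Proposition 3.3

Only the horizontal and vertical segments meet $B_{1/10}(0)$. On the first, $Y^1=(2-\tau)/3$ at $(\tau,0)$. On the second, $Y^1=(3-\tau)/4$ at $(0,\tau)$. So Assumption 3.1 holds with $\epsilon=\frac1{10}$ and $\delta=\frac25$. The additional condition of [C22] is

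$$\mathbb P(Z\in B,\,S\in X_1,\,T\in X_2)\ge\mathbb P(Z\in B,\,S\in X_2,\,T\in X_1),$$

and it holds with equality because $f$ is symmetric.

(a) By Lemma 2.6, the two formulas for $Y^1$ give $h^1$ for small $\tau\ne0$. Their limits at the origin are $\frac23$ and $\frac34$.

(b) On $[\frac12,1]$, take $f$ proportional to the function that equals $2+\sin\log|\lambda-\frac23|$ when $0<|\lambda-\frac23|<\frac1{30}$, and equals $2$ elsewhere. Extend $f$ symmetrically. For $r<\frac1{30}$, the average of this function over $|\lambda-\frac23|<r$ is

$$a(r)=2+\tfrac12(\sin\log r-\cos\log r).$$

For $\epsilon<\frac1{10}$, the two segments have mean labels $\frac23$ and $\frac34$ inside $B_\epsilon(0)$, and their masses are in the ratio $\frac23a(\epsilon/3):1$. This ratio oscillates as $\epsilon\to0$, so the origin is not regular. Thus $\mathcal C^*$ contains a classifier with $h(0)=e_2$, which is optimal by Proposition 2.3. ∎

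### B.3 Proof of Theorem 3.4

We have $w\in\operatorname{span}X$, since otherwise projecting it onto the span would preserve all its margins and reduce its norm. Put $\sigma=y_Sy_T$.

**Parts (a) and (b).** For (a), condition throughout on $\sigma=-1$. For (b), use the original law. Write $J$ for the corresponding loss. In both cases $\Lambda$ is independent of $(S,T)$. Also, given $\sigma$, each of $S$ and $T$ has the law $\nu$ that picks a class by a fair coin and then a uniform point in it.

The integrand of $J(\theta)$ is $\Lambda\ell(M_\theta)+(1-\Lambda)\ell(\sigma M_\theta)$. For fixed $\Lambda$ and $\sigma$, this is a strictly convex function of

$$M_\theta=y_S\theta^\top Z=\Lambda\,y_S\theta^\top S+(1-\Lambda)\sigma\,y_T\theta^\top T.$$

With $c=\mathbb E_{x\sim\nu}[y_x\theta^\top x]$, we have

$$\mathbb E[M_\theta\mid\Lambda,\sigma]=c\big(\Lambda+(1-\Lambda)\sigma\big)=M_{cw}.$$

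Jensen's inequality gives $J(\theta)\ge J(cw)$, with equality only if $(\theta-cw)^\top Z=0$ almost surely. A linear function that vanishes almost surely along a segment vanishes at its endpoints. So equality forces $\theta-cw\perp X$, and a minimizer in $\operatorname{span}X$ must equal $cw$. Here $c>0$, because the convex function $t\mapsto J(tw)$ has derivative $-\frac12\mathbb E[M_w^2]<0$ at zero.

**Part (c).** By linear independence, for all $u,v$ there is a unique $\theta\in\operatorname{span}X$ with margin $y_x\theta^\top x$ equal to $u$ on $X_1$ and to $v$ on $X_{-1}$. If $p\ne q$ are the class proportions, its loss is

$$p^2\ell(u)+q^2\ell(v)+2pq\,F(u,v),$$

where $F(u,v)=J_\times(\theta)$. The function $F$ is differentiable. It is symmetric because the two orders of a cross-class pair are equally likely. The vector $cw$ corresponds to $u=v=c$, where applying $\partial_u-\partial_v$ to the loss gives $(p^2-q^2)\ell'(c)\ne0$. So $cw$ is not a minimizer.

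**Existence.** Since $\ell(u)+\ell(-u)\ge|u|$, each loss is at least

$$\mathbb E\big[\mathbf 1\{\sigma=-1\}\min(\Lambda,1-\Lambda)\,|\theta^\top Z|\big].$$

By the endpoint argument above, this is a norm on $\operatorname{span}X$. Both losses are therefore continuous and coercive there, and attain their minima. ∎
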